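# Topology and minimax rates for intrinsic regression with errors in variables on compact symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a conditional Fréchet mean can be estimated at a point when a circular predictor is observed with an error of known law. The response lies in a compact symmetric space $M$, or in a compact homogeneous space that is not simply connected. The regression function is $\beta$-Hölder, the conditional densities have Sobolev smoothness $\alpha>\frac12\dim M$, and the Fréchet functions grow quadratically around their minima. For ordinary smooth errors of order $\nu$, the minimax squared risk over sufficiently large classes of this kind is of order $n^{-2e}$, where
$$\frac1e=2+\frac1\beta+\max\Big\{\frac{2\nu}{\beta},\ \frac{2\nu-k}{\alpha+k/2}\Big\}$$
and $k$ is the least positive integer with $\pi_k(M)\ne0$. The topological term plays no role for the chordal mean, nor without measurement error. We also find the rate for supersmooth errors, characterize the exponents attainable adaptively, and extend the upper bounds to linear predictors.

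## 1 Introduction

We study regression with a manifold-valued response and a mismeasured predictor. The data are $n$ independent copies $(Z_i,\Theta_i)$ of a pair $(Z,\Theta)$, with
$$Z=X+\varepsilon .$$
The response $\Theta$ lies in a compact Riemannian manifold $M$ with geodesic distance $d_M$. The hidden predictor $X$ lies on the circle or in $[0,1]$. The error $\varepsilon$ is independent of $(X,\Theta)$ and its law is known. The target is the intrinsic regression function
$$m(x)=\operatorname*{argmin}_{t\in M}\ \mathbb E\big[d_M^2(\Theta,t)\mid X=x\big].$$

Typical responses are angles, pairs of dihedral angles, directions, axes, rotations and planar shapes (see [21]). Each of these ranges over a compact symmetric space.

For a real response and an error of ordinary smoothness $\nu$, Fan and Truong [11] obtained the minimax rate $n^{-2\beta/(2\beta+2\nu+1)}$. Circular responses are treated in [9], [29] and by Nguyen and Pham Ngoc [22]. The latter reach the Fan–Truong rate adaptively, up to a logarithm, when the conditional sine and cosine moments, multiplied by the design density, are $\beta$-Hölder. They set the arc length aside in favour of the cosine loss. This choice turns $m$ into a function of two conditional expectations, each of which can be deconvolved linearly.

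We ask what happens when the geodesic distance is kept. Fréchet regression without measurement error is well developed (see [23], [25], [16]). Measurement errors have been considered for Hilbert-valued responses [17] and for a global Fréchet model with low-rank covariates [13]. We know of no minimax rate for nonparametric intrinsic regression with errors in variables, even on the circle.

Our main result, Theorem 3.5, gives this rate for a circular predictor and for every compact symmetric space. It also covers every compact homogeneous space that is not simply connected. Under the smoothness and growth conditions of Definition 3.2, the rate depends on $M$ only through
$$k=\min\{j\ge1:\ \pi_j(M)\neq0\}.$$
If $\nu\le k/2$, it is the Fan–Truong rate. If $\nu>k/2$, it is polynomially slower once $m$ is smooth enough, and its exponent stays bounded away from the parametric one. For instance, the sphere $\mathbb S^3$ and the rotation group $SO(3)$ are locally isometric, yet they can have different rates. The chordal mean always keeps the Fan–Truong rate, so the choice of loss made in [22] has a real statistical benefit.

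The reason is that $d_M^2$ is singular on the cut locus. As $m(x)$ moves, this singularity moves with it and creates high frequencies in $x$, which the error attenuates. Topology forces a singularity of a definite size, and on symmetric spaces this size is exact (Theorem 2.2).

The closest earlier phenomenon is the threshold $\nu=1/2$ in quantile deconvolution, studied by Dattner, Reiß and Trabs [7]. Their rate is the limit of ours for $k=1$ and $\beta\to\infty$, with Hölder index $\alpha-1/2$. The cut locus is also known to slow down sample means when the Hessian of the Fréchet function degenerates [15], [10]. Our growth condition excludes that mechanism.

Several ideas are borrowed. Our estimator combines local polynomial deconvolution [8] with a smoothing of the loss, as in [27]. The topological bound is a quantitative form of the principle that Sobolev maps keep their homotopy type on generic low-dimensional spheres [28]. For adaptation we use Lepski's method [18] and the between-class comparison of Cai and Low [4].

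Section 2 describes the losses and their regularity. Sections 3 and 4 treat circular and linear predictors. Examples are given in Section 5 and proofs in Section 6.

*Notations.* We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $f^\star(l)=\int_{\mathbb T}f(x)e^{\mathrm ilx}dx$ and $f^\star_\varepsilon(l)=\mathbb Ee^{\mathrm il\varepsilon}$. The letters $c,C$ denote positive constants, and $u\approx v$ means $cv\le u\le Cv$. The coordinatewise minimum is denoted by $\wedge$.

Throughout, $M$ is compact, connected and of dimension $d\ge1$, and a compact connected Lie group $G$ acts on it transitively by isometries. We fix a point $o\in M$. We realize $M$ as an orbit of an orthogonal representation of $G$ in $\mathbb R^D$ [20]. The Euclidean distance $|\cdot|$ is then equivalent to $d_M$ on $M$.

The volume of $M$ is normalized to one, $\|\cdot\|$ is the norm of $\mathbb L^2(M)$, and $\|f\|_\alpha=\|(1-\Delta)^{\alpha/2}f\|$. The operator $\Pi_N$ projects on the eigenspaces of $-\Delta$ with eigenvalue at most $N^2$. We set $Q_0=\Pi_1$ and $Q_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $j\ge1$.

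## 2 Regression with a response in a homogeneous space

It is convenient to allow a general continuous loss $\rho$ satisfying $\rho(g\theta,gt)=\rho(\theta,t)$ for all $g\in G$. For $f\in\mathbb L^2(M)$ and $N\ge1$, put
$$F_f(t)=\int_M\rho(\theta,t)f(\theta)\,d\theta,\qquad \rho_o=\rho(\cdot,o),\qquad E_N=\|\nabla(I-\Pi_N)\rho_o\| .$$
By invariance, $E_N$ does not depend on $o$. It measures the high-frequency content of the gradient of the loss.

**Assumption 2.1.**

(i) For some $s\ge1/2$, called an *index* of the loss, $E_N\le CN^{-s}$ for all $N\ge1$.

(ii) There is a smooth positive density $f_0$ such that $F_{f_0}$ has a unique minimizer, with positive definite Hessian.

We call the index *exact* if $E_N\approx N^{-s}$.

**Theorem 2.2.** *Let $\rho=d_M^2$. Then Assumption 2.1(ii) holds, and*
$$cN^{-k/2}\le E_N\le CN^{-1/2}\qquad(N\ge1).$$
*If $M$ is a symmetric space, or if $M$ is not simply connected, then $E_N\approx N^{-k/2}$.*

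The proof is given in Section 6.1. Note that $1\le k\le d$ by the Hurewicz theorem.

**Remark 2.3.** The chordal loss $\rho(\theta,t)=|\theta-t|^2$ equals $2(1-\cos(\theta-t))$ on the circle. For this loss, $\rho_o$ lies in a finite-dimensional $G$-invariant space. Since $\Delta$ preserves the isotypic components of $\mathbb L^2(M)$, which are finite-dimensional, $E_N=0$ for large $N$. Hence every $s\ge1/2$ is an index. Condition (ii) holds for $f_0=(1+f_1)/2$, with $f_1$ a smooth density concentrated near $o$.

## 3 Circular predictor

### 3.1 Model

Here $X$ takes values in $\Omega=\mathbb T$ and $Z=X+\varepsilon\pmod{2\pi}$. The pair $(X,\Theta)$ has a density $w$, and we write $w_x=w(x,\cdot)$. The regression function $m(x)$ is the minimizer of $F_{w_x}$. It is estimated at a fixed point $x_0\in\Omega$.

### 3.2 Assumptions

**Assumption 3.1.** The error is either ordinary smooth (OS) or supersmooth (SS):
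$$\text{(OS)}\quad |f_\varepsilon^\star(l)|\approx(1+|l|)^{-\nu},\ \ \nu\ge0;\qquad\quad\text{(SS)}\quad ce^{-b_0|l|^a}\le|f_\varepsilon^\star(l)|\le Ce^{-b_1|l|^a},\ \ a,b_0,b_1>0 .$$

The case $\varepsilon=0$ is (OS) with $\nu=0$. The smoothness indices $\iota=(\beta,\alpha)$ range over a fixed rectangle $\mathcal J=[\beta_-,\beta_+]\times[\alpha_-,\alpha_+]$, with $\beta_->0$ and $\alpha_->d/2$.

**Definition 3.2.** Given $\Lambda,\kappa>0$, the class $\mathcal C(\beta,\alpha)$ consists of the densities $w$ with the following properties.

1. For all $x\in\Omega$, $\|w_x\|_\alpha\le\Lambda$.
2. For all $x\in\Omega$ and $t\in M$, $F_{w_x}(t)\ge F_{w_x}(m(x))+\kappa|t-m(x)|^2$.
3. With $b=\lceil\beta\rceil-1$, the derivatives of $m:\Omega\to\mathbb R^D$ up to order $b$ are bounded by $\Lambda$, and $|m^{(b)}(x)-m^{(b)}(y)|\le\Lambda|x-y|^{\beta-b}$ for $|x-y|\le1$.

These classes decrease in $\beta$ and in $\alpha$. Smoothness in $x$ is required of $m$ only, not of the design density or of the dispersion of $\Theta$. For the cosine loss, the second condition says that the design density times the mean resultant length is bounded below. The minimax risk over a class $\mathcal C$ is
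$$\mathcal R_n(\mathcal C)=\inf_{\widehat m}\sup_{w\in\mathcal C}\mathbb E\,d_M^2(\widehat m,m(x_0)).$$

### 3.3 Preliminary estimators

We minimize a deconvolved local contrast over a finite set of curves in $\mathbb R^D$. Fix an integer $r\ge\beta_+$. Choose $\delta_0>0$ so that the nearest point projection $\operatorname{pr}$ onto $M$ is real analytic near the tube $\mathcal T=\{y:\operatorname{dist}(y,M)\le2\delta_0\}$. Two large integers $\lambda$ and $L_0$, independent of $n$, are fixed in Section 6.2.2.

The estimator has three parameters: an integer $H\ge1$, which is an inverse bandwidth; a power of two $N\ge1$; and a mesh $0<\eta\le\eta_0=\min(1,\delta_0/\sqrt D)$. Set
$$\phi_H(x)=\Big(\frac{\sin(H(x-x_0)/2)}{H\sin((x-x_0)/2)}\Big)^2,\qquad K_H=H\phi_H^{\,r+1}.$$
Let $\mathcal P$ be the finite set of curves
$$P(x)=\sum_{i=0}^r\xi_i\sin^i(\lambda(x-x_0)),\qquad \xi_i\in\eta H^i\mathbb Z^D,\quad\operatorname{dist}(\xi_0,M)\le\delta_0,\quad\sum_{i\ge1}|\xi_i|\le\delta_0 .$$
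They take values in $\mathcal T$.

We split the loss into the blocks $\Phi_j(t)=Q_j\rho(\cdot,t)\in\mathbb L^2(M)$. Each block is deconvolved with its own cutoff $L_j=L_0(H+2^j)$:
$$T_{j,P}(x)=K_H(x)\,\Phi_j(\operatorname{pr}P(x)),\qquad W_P(z,\theta)=\frac1{2\pi}\sum_{2^j\le N}\ \sum_{|l|\le L_j}T_{j,P}^\star(l)(\theta)\,\frac{e^{-\mathrm ilz}}{f_\varepsilon^\star(-l)} .$$
Let $\widehat P$ minimize over $\mathcal P$ the contrast
$$\widehat R(P)=\frac1n\sum_{i=1}^nW_P(Z_i,\Theta_i)+\int_\Omega K_H(x)\operatorname{dist}(P(x),M)^2\,dx .$$
The estimator is $\widehat m=\operatorname{pr}\widehat P(x_0)$.

#### 3.3.1 Bias and variance

The variance is governed by
$$V=H\sum_{2^j\le N}4^{-js}\max_{|l|\le L_j}|f_\varepsilon^\star(l)|^{-2}.$$

**Proposition 3.3.** *Grant Assumption 2.1(i). Let $\tau\ge1$ and suppose that, for some constant $C_*$,*
$$\tau V\le C_*n\eta^2,\qquad \tau(H+N)N^d\le C_*n. \tag{1}$$
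*Then, uniformly over $(\beta,\alpha)\in\mathcal J$, $w\in\mathcal C(\beta,\alpha)$ and $u\ge1$,*
$$\mathbb P\Big(|\widehat m-m(x_0)|>C\big(H^{-\beta}+N^{-\alpha-s}+u\eta\big)\Big)\le Ce^{-c\tau u}.$$

The proof is given in Section 6.2.2.

#### 3.3.2 Rates of convergence

Define the exponent $e_s=e_s(\beta,\alpha)$ by
$$\frac1{e_s}=2+\frac1\beta+2\max\Big\{\frac\nu\beta,\ \frac{\nu-s}{\alpha+s}\Big\}.$$
Set $\psi_n(s)=n^{-2e_s}$ under (OS), and $\psi_n(s)=(\log n)^{-2\min(\beta,\alpha+s)/a}$ under (SS). We write $\psi_n(\infty)$ for the Fan–Truong rate, that is, $n^{-2\beta/(2\beta+2\nu+1)}$ or $(\log n)^{-2\beta/a}$.

All statements below are for large $n$. The upper bounds hold for all $\Lambda$ and $\kappa$. The lower bounds hold for $\Lambda\ge\Lambda_0$ and $\kappa\le\kappa_0$, where $\Lambda_0,\kappa_0>0$ depend only on the space, the loss and $\mathcal J$.

**Theorem 3.4.** *Grant Assumptions 2.1 and 3.1.*

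1. *We have $c\,\psi_n(\infty)\le\mathcal R_n(\mathcal C(\beta,\alpha))\le C\psi_n(s)$.*
2. *If the index $s$ is exact, then $\mathcal R_n(\mathcal C(\beta,\alpha))\approx\psi_n(s)$.*
3. *If the index is exact and the error is (OS), then $\mathcal R_n(\mathcal C(\iota)\cup\mathcal C(\iota'))\approx n^{-2e_s(\iota\wedge\iota')}$ for all $\iota,\iota'\in\mathcal J$.*

Together with Theorem 2.2, this yields our main result.

**Theorem 3.5.** *Grant Assumption 3.1.*

1. *Let $\rho=d_M^2$, and let $M$ be symmetric or not simply connected. Then*
$$\mathcal R_n(\mathcal C(\beta,\alpha))\approx\psi_n(k/2).$$
2. *Let $\rho=d_M^2$, let $M$ be any compact homogeneous space, and let the error be (OS). Then $\mathcal R_n(\mathcal C(\beta,\alpha))\le C\psi_n(1/2)$, and $\mathcal R_n(\mathcal C(\beta,\alpha))\ge c\,\psi_n(k/2)$ for infinitely many $n$.*
3. *For the chordal loss on any compact homogeneous space, $\mathcal R_n(\mathcal C(\beta,\alpha))\approx\psi_n(\infty)$.*

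Both theorems are proved in Section 6.2.3.

**Remark 3.6.** In the setting of part 1 with $\nu>k/2$, the risk is at least $cn^{-(2\alpha+k)/(2\alpha+2\nu)}$, however large $\beta$ is. This is not an effect of a rough design. The bound follows from the pair (11) below with $H=1$. For that pair $X$ is uniform, and $\Theta=g_X\zeta$ with $\zeta$ independent of $X$ and $x\mapsto g_x$ a smooth loop in $G$.

### 3.4 Adaptive estimation

Under (SS), the estimator attaining $\psi_n(s)$ uses no knowledge of $(\beta,\alpha)\in\mathcal J$. Under (OS), the next theorem describes all the exponents that a single estimator can attain.

**Theorem 3.7.** *Grant Assumption 2.1 with an exact index $s$, and let the error be (OS). Let $\mathcal I\subset\mathcal J$ and $\bar e:\mathcal I\to(0,\infty)$. Suppose that*
$$\min\{\bar e(\iota),\bar e(\iota')\}\le e_s(\iota\wedge\iota')\qquad\text{for all }\iota,\iota'\in\mathcal I. \tag{2}$$
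*Then one estimator, which may depend on $\bar e,\Lambda,\kappa$, has risk at most $C(\log n/n)^{2\bar e(\iota)}$ on $\mathcal C(\iota)$ for every $\iota\in\mathcal I$.*

*If (2) fails for some pair, every estimator misses the rate $n^{-2\bar e}$ by a power of $n$ on one of the two classes.*

The proof is given in Section 6.2.4. Consider a rectangle $\mathcal J$ with nonempty interior. Then the minimax rates are attainable simultaneously, up to logarithms, if and only if $(\nu-s)/(\alpha_-+s)\le\nu/\beta_+$. Indeed, under this inequality $e_s$ depends on $\beta$ only, and (2) holds for $\bar e=e_s$. Otherwise (2) fails for $(\beta,\alpha_+)$ and $(\beta_+,\alpha_-)$, with $\beta<\beta_+$ close to $\beta_+$.

## 4 Linear predictor

Let now $\Omega=[0,1]$ and $Z=X+\varepsilon\in\mathbb R$. We reduce $Z$ modulo $2\pi$ and regard $\Omega$ as an arc of $\mathbb T$. The Fourier coefficients of the wrapped error are the values of the characteristic function of $\varepsilon$ at the integers. The classes and estimators are defined as before, with the new $\Omega$.

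**Theorem 4.1.** *Under the same assumptions, the upper bounds of Theorems 3.4, 3.5 and 3.7 hold at every $x_0\in[0,1]$, endpoints included.*

The proof is given in Section 6.3. We do not prove matching lower bounds for linear predictors.

## 5 Examples

The value $k=1$ covers the circle, tori, real projective spaces, real Grassmannians and rotation groups. The value $k=2$ covers complex Grassmannians and Kendall's planar shape spaces. We have $k=3$ for $SU(p)$ with a bi-invariant metric, and $k=d$ for $\mathbb S^d$.

Take a circular predictor and the wrapped Laplace error used in [22], for which $\nu=2$. For $\beta=10$ and $\alpha=2$, Theorem 3.5 gives the following rates.

| Response space | $k$ | Geodesic mean | Chordal mean |
|---|---|---|---|
| $\mathbb S^1$, $\mathbb T^2$, $\mathbb{RP}^2$, $SO(3)$ | 1 | $n^{-20/33}$ | $n^{-4/5}$ |
| $\mathbb S^2$ | 2 | $n^{-60/83}$ | $n^{-4/5}$ |
| $\mathbb S^3$ | 3 | $n^{-4/5}$ | $n^{-4/5}$ |

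With the same error and the geodesic mean on the circle, the classes $\mathcal C(2,2)$ and $\mathcal C(10,3/4)$ both have rate $n^{-4/9}$. Their union has the slower rate $n^{-20/49}$.

## 6 Proofs

We write $U_gf=f(g^{-1}\,\cdot)$, so that $U_g\rho(\cdot,t)=\rho(\cdot,gt)$. An element $A$ of the Lie algebra $\mathfrak g$ acts by $Af=\frac d{du}U_{\exp(uA)}f|_{u=0}$. This operator is skew-symmetric and commutes with $\Delta$.

Every element of $\mathfrak g$ is tangent to a maximal torus. Hence $\mathfrak g$ has a basis $(A_i)$ with $\exp(2\pi A_i)=1$. By transitivity, $\sum_i|A_if|^2\approx|\nabla f|^2$ pointwise, and $\nabla f=\sum_i(A_if)Y_i$ for some smooth vector fields $Y_i$.

### 6.1 Proof of Theorem 2.2

Here $\rho_o=d_M^2(\cdot,o)$. This function is Lipschitz, and smooth off the cut locus of $o$, which is a null set.

**Condition (ii).** Let $f_1$ be a smooth density supported in a small ball $B(o,\delta)$. Then $F_{f_1}$ has positive definite Hessian on the convex ball $B(o,3\delta)$, and it exceeds $F_{f_1}(o)$ outside $B(o,2\delta)$. The function $F_1$ is constant by invariance. So $f_0=(1+f_1)/2$ is suitable.

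**The topological lower bound.** We use two standard estimates on a compact manifold. For $\chi\in C_c^\infty(\mathbb R)$, the operators $\chi(-\Delta/N^2)$ are bounded on $\mathbb L^\infty$, uniformly in $N\ge1$ [3]. Also, $\|\nabla e^{h\Delta}f\|_\infty\le Ch^{-1/2}\|f\|_\infty$ for $0<h\le1$ [1]. Factoring out $e^{\Delta/N^2}$ shows that $\chi(-\Delta/N^2)$ maps bounded functions to $CN$-Lipschitz ones.

Take $0\le\chi\le1$ with $\chi=1$ on $[0,1]$, and let $u=\chi(-\Delta/N^2)\rho_o$. Then $\|\nabla u-\nabla\rho_o\|\le E_N$. Since $A_iu=\chi(-\Delta/N^2)A_i\rho_o$, the field $\nabla u$ is bounded by $C$ and is $CN$-Lipschitz. Hence
$$\Psi(\theta)=\exp_\theta\big(-\tfrac12\nabla u(\theta)\big)$$
is a $CN$-Lipschitz map of $M$, homotopic to the identity. Off the cut locus, $\exp_\theta(-\frac12\nabla\rho_o(\theta))=o$. Therefore
$$\int_Md_M^2(\Psi(\theta),o)\,d\theta\le CE_N^2 .$$

Fix a smooth map $\sigma:\mathbb S^k\to M$ that is not null-homotopic. As $G$ is connected, $y\mapsto\Psi(g\sigma(y))$ is homotopic to $\sigma$ for every $g\in G$. Its image therefore cannot lie in the contractible ball $B(o,\delta_1)$, where $\delta_1$ is the injectivity radius. By the Lipschitz bound, $d_M(\Psi(g\sigma(y)),o)\ge\delta_1/2$ on a cap of $\mathbb S^k$ of radius $c/N$.

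For each $y$, the point $g\sigma(y)$ is uniform on $M$ when $g$ follows the Haar measure. With normalized measures, Fubini's theorem gives
$$\int_Md_M^2(\Psi(\theta),o)\,d\theta=\int_G\int_{\mathbb S^k}d_M^2\big(\Psi(g\sigma(y)),o\big)\,dy\,dg\ge cN^{-k}.$$
Thus $E_N\ge cN^{-k/2}$.

**The general upper bound.** The Laplacian comparison theorem gives $\Delta\rho_o\le C$ in the sense of distributions [24]. Since $\Delta\rho_o$ has total mass zero, it is a finite signed measure. The same inequality, at every base point, shows that the heat kernel at time $h$ has mean squared displacement at most $Ch$. As $\rho_o$ is Lipschitz, $\|(I-e^{h\Delta})\rho_o\|_\infty\le C\sqrt h$.

Taking $h=N^{-2}$ and expanding in eigenfunctions, we obtain
$$(1-e^{-1})E_N^2\le\lim_{h'\downarrow0}\big\langle-e^{h'\Delta}\Delta\rho_o,\ (I-e^{h\Delta})\rho_o\big\rangle\le C/N .$$
This also settles the case $k=1$.

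**Simply connected symmetric spaces.** For $v\in T_oM$, let $R_v=R(\cdot,v)v$ be the Jacobi operator. It is nonnegative and quadratic in $v$, and $\mu(v)=\|R_v\|_{\rm op}^{1/2}$ is a norm. Let $k'-1\ge1$ be the smallest multiplicity of the top eigenvalue of $R_v$ over $v\ne0$. We use three classical facts.

(a) The cut locus is the first conjugate locus [5]. Hence $\exp_o$ maps $B=\{\mu<\pi\}$ diffeomorphically onto its complement, and $\rho_o(\exp_ov)=|v|^2$ on $B$.

(b) The Jacobian of $\exp_o$ is $J(v)=\det\big(\sin\sqrt{R_v}/\sqrt{R_v}\big)$. For a function invariant under the isotropy group of $o$, the gradient in these coordinates is the Euclidean gradient. Its Laplacian is therefore $\Delta_{\rm eucl}f+\langle\nabla\log J,\nabla f\rangle$ [14].

(c) For $y$ in a dense open subset of $M$, the number of geodesics of index $i$ from $o$ to $y$ equals the $i$-th mod 2 Betti number of the loop space of $M$ (Bott and Samelson [2]).

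We first show that $k\le k'$. Take $v$ whose top eigenvalue has multiplicity $k'-1$. Scale it so that this eigenvalue is slightly above $\pi^2$ and the others are below $\pi^2$. The geodesic $\exp_o(tv)$, $0\le t\le1$, has index $k'-1$, and its endpoint is not conjugate to $o$ along it. A small perturbation of $v$ keeps the index and puts the endpoint in the set of (c). So the loop space has nonzero homology in degree $k'-1$. By the Hurewicz theorem, $M$ is not $k'$-connected.

It remains to prove $E_N\le CN^{-k'/2}$ for large $N$. Put $\omega=\pi-\mu$ on $B$. The Jacobian is $\det(\pi^2-R_v)$ times a function that is smooth and positive on $\bar B$. Moreover $\|(\pi^2-R_v)^{-1}\|_{\rm op}\le C/\omega$. It follows that $J\le C\omega^{k'-1}$, and that the derivatives of $\log J$ of order $i\ge1$ are bounded by $C_i\omega^{-i}$. The shell $\{\omega\le u\}$ has Lebesgue measure at most $Cu$, so
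$$\operatorname{vol}\big(\exp_o\{\omega\le u\}\big)\le Cu^{k'}. \tag{3}$$

Mollify the indicator of $\{\omega\ge2/N\}$ with a radial kernel at scale $c/N$. This gives an invariant cutoff $\chi_N$, equal to $1$ on $\{\omega\ge3/N\}$ and to $0$ on $\{\omega\le1/N\}$, whose derivatives of order $i$ are bounded by $C_iN^i$. The function
$$h=\operatorname{div}(\chi_N\nabla\rho_o)=2J^{-1}\operatorname{div}_{\rm eucl}(J\chi_Nv)$$
is smooth on $M$, invariant, and supported in $\{\omega\ge1/N\}$. Its Euclidean derivatives of order $i$ are bounded by $C_i\omega^{-1-i}$. By (b), $|\Delta^ih|\le C_i\omega^{-1-2i}$. Fix $i$ with $2+4i>k'$. Summing (3) over dyadic shells gives $\|\Delta^ih\|\le CN^{1+2i-k'/2}$.

Finally, let $f=(I-\Pi_N)\rho_o$, so that $\|\nabla f\|=E_N$ and $\|\Delta^{-i}f\|\le N^{-2i-1}E_N$. Since $\nabla\rho_o$ is bounded, (3) yields
$$E_N^2=\langle(1-\chi_N)\nabla\rho_o,\nabla f\rangle-\langle h,f\rangle\le CN^{-k'/2}E_N+\|\Delta^ih\|\,N^{-2i-1}E_N\le CN^{-k'/2}E_N .$$
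Hence $E_N\le CN^{-k'/2}\le CN^{-k/2}$. ∎

### 6.2 Circular predictor case

Put $\gamma=\alpha+s$. Note that $\gamma>(d+1)/2\ge1$.

#### 6.2.1 Regularity of the blocks

**Lemma 6.1.** *Grant Assumption 2.1(i). The maps $\Phi_j\circ\operatorname{pr}$ extend holomorphically to a complex neighbourhood of $\mathcal T$ independent of $j$, on which*
$$\|\Phi_j(\operatorname{pr}y)\|\le C2^{-j(s+1)}\exp\big(C2^j|\operatorname{Im}y|\big). \tag{4}$$
*Moreover, $\Phi_j\circ\operatorname{pr}$ is $C2^{-js}$-Lipschitz on $\mathcal T$, and*
$$\|F_f\|_{C^2}\le C\|f\|_\alpha,\qquad\operatorname{Lip}\big(F_f-F_{\Pi_Nf}\big)\le CN^{-\gamma}\|f\|_\alpha . \tag{5}$$
*If $f$ is smooth, so is $F_f$.*

*Proof.* Assumption 2.1(i) gives $\|\Phi_j(t)\|\le C2^{-j(s+1)}$ for $t\in M$. On the range of $Q_j$, each $A\in\mathfrak g$ acts as a skew-symmetric matrix of norm at most $C2^j|A|$.

Near a point $y_0\in\mathcal T$ we can write $\operatorname{pr}y=\exp(A(y))\operatorname{pr}y_0$, with $A(\cdot)$ real analytic, because the orbit map is an analytic submersion. Then
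$$\Phi_j(\operatorname{pr}y)=e^{A(y)}\Phi_j(\operatorname{pr}y_0).$$
The right side makes sense for complex $y$ near $y_0$. The Hermitian part of the matrix $A(y)$ has norm at most $C2^j|\operatorname{Im}y|$, which gives (4). The local extensions agree on real points, so they glue. Compactness makes the constants uniform.

By Cauchy's inequalities at scale $c2^{-j}$, the derivatives of $\Phi_j\circ\operatorname{pr}$ of order $i$ are bounded on $\mathcal T$ by $C_i2^{j(i-s-1)}$. Now $F_f=\sum_j\langle\Phi_j,Q_jf\rangle$ and $\|Q_jf\|\le C2^{-j\alpha}\|f\|_\alpha$. Summing over $j$ gives the remaining claims. ∎

#### 6.2.2 Proof of Proposition 3.3

The proof applies to both $\Omega=\mathbb T$ and $\Omega=[0,1]$. Write $B_0=H^{-\beta}+N^{-\gamma}+\eta$.

**Step 1: approximation of $m$.** For a curve $P=\sum_{i\le r}\xi_i\sin^i(\lambda(x-x_0))$ with arbitrary coefficients, let $\|P\|_H=\max_iH^{-i}|\xi_i|$. We have
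$$|P(x)|\le C\|P\|_H(1+H|x-x_0|)^r,\qquad\phi_H(x)\le C(1+H|x-x_0|)^{-2}.$$
Consequently,
$$\int_\Omega K_H|P|\le C\|P\|_H,\qquad\int_{\mathbb T}K_H^2|P|^2\le CH\|P\|_H^2,\qquad\int_\Omega K_H|P|^2\approx\|P\|_H^2 . \tag{6}$$
For the last lower bound, restrict to an interval of $\Omega$ with endpoint $x_0$ and length $1/(2\lambda H)$. There $K_H\ge cH$, and $H\sin(\lambda(x-x_0))$ covers $[0,1/3]$ or $[-1/3,0]$. The bound follows from the equivalence of norms on polynomials of degree at most $r$.

In the Taylor polynomial of $m$ at $x_0$, substitute $x-x_0=\lambda^{-1}\arcsin z$ and truncate at degree $\lceil\beta\rceil-1$ in $z$. Setting $z=\sin(\lambda(x-x_0))$ gives a curve $P^*$ with $P^*(x_0)=m(x_0)$ and $|P^*(x)-m(x)|\le C|x-x_0|^\beta$ on $\Omega$. Its nonconstant coefficients are $O(\Lambda/\lambda)$. We fix $\lambda$ so that their norms sum to at most $\delta_0$.

Round the coordinates of these coefficients, and of the constant one, towards zero to the grids. We obtain $P_0\in\mathcal P$ with $\|P_0-P^*\|_H\le\sqrt D\eta$. Hence
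$$|P_0(x_0)-m(x_0)|\le\sqrt D\eta,\qquad\int_\Omega K_H|P_0-m|^2\le CB_0^2 . \tag{7}$$

**Step 2: mean of the contrast.** The curves of $\mathcal P$ are trigonometric polynomials of bounded degree with bounded coefficients. They therefore map a fixed strip $|\operatorname{Im}x|\le y_0$ into the neighbourhood of Lemma 6.1. The kernel $K_H$ is a trigonometric polynomial of degree at most $(r+1)H$, bounded by $H$ on $\mathbb T$. Shifting the contour of integration gives
$$\|T_{j,P}^\star(l)\|\le C\exp\big(C(H+2^j)-y_0|l|\big).$$
We fix $L_0$ so large that $\sum_j\sum_{|l|>L_j}\|T^\star_{j,P}(l)\|\le Ce^{-H}$. Since $\mathbb E[e^{-\mathrm ilZ}\mid X,\Theta]=e^{-\mathrm ilX}f_\varepsilon^\star(-l)$, we get
$$\mathbb EW_P(Z,\Theta)=\int_\Omega K_H(x)F_{\Pi_Nw_x}(\operatorname{pr}P(x))\,dx+O(e^{-H}).$$

By Definition 3.2 and (5), uniformly in $x\in\Omega$ and $y\in\mathcal T$,
$$F_{w_x}(\operatorname{pr}y)-F_{w_x}(m(x))+\operatorname{dist}(y,M)^2\approx|y-m(x)|^2 .$$
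Put $\delta=\|P-P_0\|_H$. Using (5), (6), (7) and $e^{-H}\le CB_0^2$, we find
$$\begin{aligned}\mathbb E[\widehat R(P)-\widehat R(P_0)]&\ge c\int_\Omega K_H|P-m|^2-C\int_\Omega K_H|P_0-m|^2-CN^{-\gamma}\int_\Omega K_H|P-P_0|-Ce^{-H}\\&\ge c\delta^2-CB_0\delta-CB_0^2 .\end{aligned}$$
Thus, for some $C_1\ge1$,
$$\mathbb E[\widehat R(P)-\widehat R(P_0)]\ge c\delta^2\qquad\text{whenever }\delta\ge C_1B_0. \tag{8}$$

**Step 3: fluctuations.** Let $W=W_P-W_{P_0}$. Its blocks are orthogonal in $\mathbb L^2(\mathbb T\times M)$. Parseval's identity, Lemma 6.1 and (6) give $\|W\|^2_{\mathbb L^2(\mathbb T\times M)}\le CV\delta^2$. By the Sobolev embedding, $w$ is bounded, and so is the density of $(Z,\Theta)$. Hence $\operatorname{Var}W(Z,\Theta)\le CV\delta^2$.

The function $W$ lies in a $(\mathbb T\times G)$-invariant space whose dimension is at most $C(H+N)N^d$, by Weyl's law. The reproducing kernel of this space is constant on the diagonal. Therefore $\|W\|_\infty^2\le C(H+N)N^dV\delta^2$.

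For $\delta\ge C_1B_0$, Bernstein's inequality, (8) and (1) now give
$$\mathbb P\big(\widehat R(P)\le\widehat R(P_0)\big)\le\exp\Big(-c\min\Big\{\frac{n\delta^2}V,\ \frac{n\delta}{\sqrt{V(H+N)N^d}}\Big\}\Big)\le e^{-c\tau\delta/\eta}.$$
At most $(2v+1)^{D(r+1)}$ curves of $\mathcal P$ satisfy $\delta\le v\eta$. Summing over shells, we obtain
$$\mathbb P\big(\|\widehat P-P_0\|_H>C_1B_0+u\eta\big)\le Ce^{-c\tau u}.$$
Finally $|\widehat m-m(x_0)|\le2|\widehat P(x_0)-m(x_0)|$, and (7) concludes the proof. ∎

#### 6.2.3 Proof of Theorems 3.4 and 3.5

**Upper bounds.** Under (OS), take $H=\lceil\eta^{-1/\beta}\rceil$, and let $N$ be the least power of two above $\eta^{-1/\gamma}$. Then
$$V\le CH\Big(H^{2\nu}+\sum_{2^j\le N}4^{j(\nu-s)}\Big)\le C\eta^{2-1/e_s}.$$
When $\nu=s$, the sum is $O(\log 2N)$ and is absorbed by $H^{2\nu}$. Since $d+1\le2\gamma$, we also have $(H+N)N^d\le2HN^{d+1}\le C\eta^{-1/e_s}$. Thus (1) holds, and uniformly over $\mathcal J$,
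$$\mathbb P\big(|\widehat m-m(x_0)|>Cu\eta\big)\le Ce^{-c\tau u}\qquad\text{if }u\ge1\text{ and }(\tau/n)^{e_s}\le\eta\le\eta_0 . \tag{9}$$
Take $\tau=1$ and $\eta=n^{-e_s}$, and integrate over $u$. This gives the bound $C\psi_n(s)$. It also gives the upper bound in Theorem 3.4(3), because both classes lie in $\mathcal C(\iota\wedge\iota')$.

Under (SS), let $H=N$ be the largest power of two below $c(\log n)^{1/a}$, and take $\eta=H^{-r}$ and $\tau=1$. For small $c$ we have $V\le C\sqrt n$. So (1) holds, and Proposition 3.3 gives the bound $C\psi_n(s)$.

**Lower bounds.** We build two pairs of densities with $w_1\in\mathcal C(\beta,\alpha_+)$ and $w_2\in\mathcal C(\beta_+,\alpha)$. Write $\bar f(L)=\sup_{|l|\ge L}|f_\varepsilon^\star(l)|$, and choose for $o$ the minimizer of $F_{f_0}$.

*Step 1: small perturbations.* Let $f$ have mean zero and small norm $\|f\|_{\alpha_-}$. Then $f_0+f$ is a density bounded below. By (5), $F_{f_0+f}$ is close to $F_{f_0}$ in $C^2$. It is therefore uniformly convex near $o$ and has a unique minimizer, with uniform quadratic growth. This minimizer is $o$ whenever $dF_f(o)=0$.

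For $A\in\mathfrak g$, we have $F_{Af_0}=AF_{f_0}$. Since the Hessian of $F_{f_0}$ at $o$ is invertible, the map $A\mapsto dF_{Af_0}(o)$ is onto $T_o^*M$. So there are smooth mean-zero functions $p_v$, linear in $v\in T_o^*M$, with $dF_{p_v}(o)=v$. By the implicit function theorem, the minimizer $t(v)$ of $F_{f_0+p_v}$ is smooth in $v$ near $0$, and $|t(v)-o|\ge c|v|$.

*Step 2: the first pair.* Let $|v|=1$ and $\eta\le cH^{-\beta}$. Put
$$w_2=\frac{f_0}{2\pi},\qquad w_1(x,\cdot)=\frac1{2\pi}\big[f_0+\eta\,\phi_H(x)\cos(2H(x-x_0))\,p_v\big].$$
The regression functions are $m_2=o$ and $m_1(x)=t\big(\eta\phi_H(x)\cos(2H(x-x_0))v\big)$. They differ by at least $c\eta$ at $x_0$. Bernstein's inequality for trigonometric polynomials bounds the $i$-th derivative of $m_1-o$ by $C_i\eta H^i$. By interpolation, the $\beta$-Hölder norm of $m_1$ is bounded. So the pair lies in the stated classes for $\Lambda\ge\Lambda_0$ and $\kappa\le\kappa_0$.

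Both densities are bounded below, and they remain so after convolution with the error. The difference $w_1-w_2$ contains only frequencies $|l|\ge H$ in $x$, and $\int\phi_H^2\le C/H$. The $\chi^2$ divergence between the two laws of $(Z,\Theta)$ therefore satisfies
$$\chi^2\le C\eta^2H^{-1}\bar f(H)^2 . \tag{10a}$$

*Step 3: an oscillating direction.* If the index is exact, there is a constant $C_0$ such that, for all $N\ge1$,
$$f=(\Pi_{C_0N}-\Pi_N)\rho_o\quad\text{satisfies}\quad\|\nabla f\|\ge cN^{-s}. \tag{10b}$$
Some basis element $A=A_i$ satisfies $\|Af\|\ge c\|\nabla f\|\ge2c_1N\|f\|$. Since $\exp(2\pi A)=1$, we can write $f=\sum_{l\in\mathbb Z}f_l$ with $Af_l=\mathrm ilf_l$, and this decomposition is orthogonal. The real function $q'=\sum_{|l|\ge c_1N}Af_l$ satisfies
$$\|q'\|^2\ge\|Af\|^2-c_1^2N^2\|f\|^2\ge\tfrac34\|Af\|^2\ge cN^{-2s}.$$
Moreover,
$$\frac d{du}F_{q'}(\exp(uA)o)\Big|_{u=0}=\langle Af,q'\rangle=\|q'\|^2,$$
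so $|dF_{q'}(o)|\ge c\|q'\|^2$. Put $q=q'/|dF_{q'}(o)|$, $v=dF_q(o)$ and $g_x=\exp((x-x_0)A)$. Then $q$ has mean zero, and
$$|v|=1,\qquad\|q\|\le CN^s,\qquad\|q\|_\alpha\le CN^\gamma .$$
The map $x\mapsto U_{g_x}q$ contains only frequencies $|l|\ge c_1N$.

*Step 4: the second pair.* Let $H\le c_1N/2$ and $\eta\le c\min(H^{-\beta},N^{-\gamma})$. Put
$$w_1(x,\cdot)=\frac1{2\pi}U_{g_x}\big[f_0-\eta\phi_H(x)p_v\big],\qquad w_2(x,\cdot)=\frac1{2\pi}U_{g_x}\big[f_0+\eta\phi_H(x)(q-p_v)\big]. \tag{11}$$
Step 1 applies to both brackets. Since $dF_{q-p_v}(o)=0$, the regression functions are
$$m_1(x)=g_x\,t(-\eta\phi_H(x)v),\qquad m_2(x)=g_xo .$$
They differ by at least $c\eta$ at $x_0$. As in Step 2, $w_1\in\mathcal C(\beta,\alpha_+)$. The curve $m_2$ is smooth and $\eta\|q\|_\alpha$ is small, so $w_2\in\mathcal C(\beta_+,\alpha)$.

The difference $w_2-w_1=\frac{\eta}{2\pi}\phi_H(x)U_{g_x}q$ contains only frequencies $|l|\ge c_1N/2$ in $x$. Hence
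$$\chi^2\le C\eta^2H^{-1}N^{2s}\,\bar f(c_1N/2)^2 . \tag{12}$$

*Step 5: conclusion.* If $n\chi^2\le C$, the two-point lemma [26, Theorem 2.2] bounds the risk on $\{w_1,w_2\}$ below by $c\eta^2$.

By (10a), the first pair gives $c\,\psi_n(\infty)$. One takes $\eta=cH^{-\beta}$, with $H\approx n^{1/(2\beta+2\nu+1)}$ under (OS), and with $H$ a large multiple of $(\log n)^{1/a}$ under (SS). This proves Theorem 3.4(1), and it proves (2) whenever $\psi_n(s)=\psi_n(\infty)$.

In the remaining (OS) case, $(\nu-s)/\gamma>\nu/\beta$, and in particular $\gamma<\beta$. Take
$$\eta=cn^{-e_s},\qquad H\approx n^{e_s/\beta},\qquad N\approx n^{e_s/\gamma}.$$
Then $H/N\to0$, and (12) gives $n\chi^2\le C$. In the remaining (SS) case, $\gamma<\beta$. Take $H=1$, let $N$ be a large multiple of $(\log n)^{1/a}$, and let $\eta=cN^{-\gamma}$. This proves (2).

If $\iota\wedge\iota'=(\beta,\alpha)$, both members of either pair lie in $\mathcal C(\iota)\cup\mathcal C(\iota')$. This proves (3). Remark 3.6 follows from (12) with $H=1$, $N\approx n^{1/(2\alpha+2\nu)}$ and $\eta=cN^{-\gamma}$.

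**Proof of Theorem 3.5.** Part 1 follows from Theorems 2.2 and 3.4(2). Part 3 follows from Remark 2.3 and Theorem 3.4(1), with $s$ large.

In part 2, the upper bound uses the index $1/2$. For the lower bound, the inequality $E_N\ge cN^{-k/2}$ forces (10b), with $s=k/2$ and $C_0=2$, for infinitely many powers of two $N$. Otherwise, summing over dyadic bands would contradict it. Steps 1 and 2 need only the index $1/2$, and Steps 3 to 5 use $s$ only through (10b). When the second pair is needed, we apply it with $n=\lceil N^{\gamma/e_{k/2}}\rceil$ for these values of $N$. ∎

#### 6.2.4 Proof of Theorem 3.7

The necessity of (2) follows from Theorem 3.4(3).

Assume (2). Taking $\iota=\iota'$ shows that $\bar e<1/2$. For $i\ge0$, put
$$\eta_i=2^{-i}\eta_0,\qquad\mathcal I_i=\{\iota\in\mathcal I:\ (\log n/n)^{\bar e(\iota)}\le\eta_i\}.$$
These sets decrease, and at most $C\log n$ of them are nonempty. For each nonempty one, let $\iota_i\in\mathcal J$ be its coordinatewise infimum. There are only two coordinates, so $\iota_i$ is a limit of points $\iota\wedge\iota'$ with $\iota,\iota'\in\mathcal I_i$. By (2) and the continuity of $e_s$, we have $(\log n/n)^{e_s(\iota_i)}\le\eta_i$.

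Let $\widehat m_i$ be the estimator tuned to $\iota_i$ and $\eta_i$. Apply (9) with $\tau=\log n$ and a large fixed $u$. We get $|\widehat m_i-m(x_0)|\le C_2\eta_i$ with probability at least $1-Cn^{-2}$, uniformly over $\mathcal C(\iota_i)$. Following Lepski, select the largest $\hat\imath$ such that
$$|\widehat m_{\hat\imath}-\widehat m_i|\le2C_2\eta_i\qquad\text{for all }i\le\hat\imath .$$

Let $w\in\mathcal C(\iota)$. If $\iota\notin\mathcal I_0$, the claim holds for any estimator, since $M$ is bounded. Otherwise, let $i^*$ be the last index with $\iota\in\mathcal I_{i^*}$. Then $w\in\mathcal C(\iota_i)$ for all $i\le i^*$. Outside an event of probability $Cn^{-2}\log n$, all the corresponding bounds hold. In that case $\hat\imath\ge i^*$, and
$$|\widehat m_{\hat\imath}-m(x_0)|\le3C_2\eta_{i^*}\le6C_2(\log n/n)^{\bar e(\iota)}.$$
The exceptional event contributes $O(1/n)$ to the risk. ∎

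### 6.3 Linear predictor case

Proposition 3.3 was proved for both choices of $\Omega$ and for every $x_0\in\Omega$. The upper bounds of Sections 6.2.3 and 6.2.4 use only this proposition and the index of the loss. Theorem 4.1 follows. ∎
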